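# Logarithmic Capacity Does Not Suffice for Delayed First-Order Feedback beyond the Euclidean Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner facing delayed feedback may be able to track only $C$ pending rounds at a time. Ryabchenko, Attias and Roy showed that, under first-order feedback in the Euclidean norm, logarithmic capacity already gives the rates of unlimited capacity. We show that for strongly convex losses this conclusion depends on the norm. For long fixed delays, and $C$ at least polynomial in the dimension $k$ and in $\ln T$, the worst-case regret over norms exceeds the Euclidean rate by a factor between $\Omega(\kappa)$ and $O(\kappa\ln 2\kappa)$, where $\kappa=1+k/\ln C$. Capacity exponential in the dimension is therefore necessary and sufficient for the Euclidean rate. On a cube of dimension $\lceil\ln T\rceil$ with the $\ell_\infty$ norm, matching the unconstrained minimax regret up to a constant factor requires capacity polynomial in $T$. The lower bounds hold in expectation, against an oblivious adversary, with known delays and with preemption allowed.

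## 1 Introduction

In online convex optimization (OCO) with first-order feedback, a player picks a point in each round and learns the gradient of that round's loss at that point. When feedback is delayed, many gradients are pending at once. Ryabchenko, Attias and Roy (2025, 2026) study a player who can keep track of only $C$ of them and loses the rest.

Their bounds distinguish two feedback models. Under bandit feedback, regret depends on $C$. Under first-order feedback it does not, once $C\ge\ln T+1$. In particular, for $G$-Lipschitz, $\lambda$-strongly convex losses and a fixed delay $d$, Theorem 5.1 of Ryabchenko et al. (2026) gives regret
$$O\big(\tfrac{G^2}{\lambda}(d+1)\ln T\big).\tag{1}$$
Their model is defined for an arbitrary norm on $\mathbb R^k$, but (1) is proved for the Euclidean norm. John's theorem transfers it to any norm at the price of a factor $k$.

This paper asks how much of that factor can be removed. The answer depends on the capacity: roughly a factor $\ln C$ can be removed, and no more.

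**Contributions.**

- *A lower bound at every capacity* (Section 3). In the $\ell_\infty$ norm, every player pays a factor of order $k/\ln(Ck\ln T)$ over the Euclidean rate.
- *An upper bound that improves with capacity* (Section 4). In every norm, about $\binom{k+q}{q}$ slots reduce the factor $k$ to $1+k/q$. The extra slots are used to measure the curvature of the losses.
- *A separation from unlimited capacity* (Section 5). On a cube of dimension $\lceil\ln T\rceil$, capacity $C\ge \ln T+1$ costs a factor $\Omega(\ln T/\ln C)$ over unlimited capacity. To our knowledge, this is the first lower bound showing that capacity changes the order of the minimax regret under first-order feedback.

**Table 1.** Minimax regret in units of $\frac{G^2}{\lambda}d\ln T$, in the regime of Corollary 5.1. Here $\kappa=1+k/\ln C$.

| Norm | Earlier lower bound | Earlier upper bound | This work |
|---|---|---|---|
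| Euclidean | $1$ | $1$ | unchanged |
| Worst case on $\mathbb R^k$ | $1$ | $k$ | between $\kappa$ and $\kappa\ln 2\kappa$ |

**Related work.** Ryabchenko et al. (2025) introduced the capacity constraint and the block sampling that we use. They showed that constant capacity is optimal for full-information prediction with fixed delays. Lower bounds depending on $C$ are known for bandit feedback, from that paper and from Xiang, Yang and Shen (2026). Like the latter, we turn capacity into a query budget and use compactly supported noise with a Hellinger estimate. When entire losses are revealed without delay, logarithmic regret is attainable in every norm (Kakade and Shalev-Shwartz, 2008).

Our lower bound uses the epochs of biased coins of Hazan and Kale (2014). Hiding a random direction from a batch of queries is an idea from parallel optimization (Nemirovski, 1994; Diakonikolas and Guzmán, 2019; Bubeck et al., 2019). A dependence $k/\ln C$ on the batch size has been conjectured there. Our losses change over time, so our result does not address that conjecture. Our upper bound combines the polytope approximation of Barvinok (2014) with the Bayesian information method (Russo and Van Roy, 2016; Bubeck et al., 2015). It counts information at several resolutions, as in Asadi, Abbe and Verdú (2018).

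## 2 Problem Setting and Notation

Let $\mathcal K\subset\mathbb R^k$ be a convex body and $\|\cdot\|$ a norm with dual $\|\cdot\|_\star$. A differentiable loss $f$ is *admissible* if, for all $x,y\in\mathcal K$,
$$\|\nabla f(x)\|_\star\le G,\qquad f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac\lambda2\|y-x\|^2 .$$

The adversary fixes admissible losses $f_1,\dots,f_T$ in advance. The delays are $d_t=\min\{d,T-t\}$. Round $t$ has three steps.

1. The player predicts $x_t\in\mathcal K$.
2. The player may permanently remove indices from a tracking set $\mathcal S$, and may then add $t$ if $|\mathcal S|<C$.
3. Each $s\in\mathcal S$ with $s+d_s=t$ reveals $\nabla f_s(x_s)$ and leaves $\mathcal S$.

The player may randomize and knows everything except the losses. The minimax regret is
$$\mathfrak R(C)=\inf_{\text{player}}\ \sup_{f_1,\dots,f_T}\ \max_{u\in\mathcal K}\ \mathbb E\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big).$$
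Unlimited capacity is the case $\mathfrak R(\infty)=\mathfrak R(T)$. We write $\mathfrak R_k(C)$ for the supremum of $\mathfrak R(C)$ over all norms and domains in $\mathbb R^k$ that have an admissible loss.

**Notation.** We split the rounds into $n=\lfloor T/(d+1)\rfloor\ge1$ consecutive *blocks* of length $d+1$, with at most $d$ rounds left over. Rescaling the domain and the losses changes $(G,\lambda)$ to any other pair, and regret scales as $G^2/\lambda$. When $G=\lambda=1$, the diameter of $\mathcal K$ is at most $2$, because
$$\|x-y\|^2\le\langle\nabla f(x)-\nabla f(y),x-y\rangle\le2\|x-y\|.$$
The $i$-th coordinate of $x$ is $x[i]$. All implicit constants are universal.

## 3 Hiding Curvature from Tracked Gradients

The function $\frac12\|h\|_2^2$ has value $k\epsilon^2/2$ at every corner of $[-\epsilon,\epsilon]^k$. Strong convexity in $\ell_\infty$ forces only a value of order $\epsilon^2$ at any one corner. We use this slack to carve a valley toward a single corner $w$.

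For $w\in\mathbb R^k$ and $\gamma>0$ with $\gamma\ge\|w\|_\infty$, put $\nu(y)=\sqrt{\|y\|_2^2+\gamma^2}$ and
$$\psi_{w,\gamma}(h)=\min_{0\le a\le1}\Big\{\tfrac12\big(\nu(h-aw)+\gamma a\big)^2+\tfrac12\gamma^2a^2\Big\}.$$

**Lemma 3.1 (Hidden valley).** *The function $\psi=\psi_{w,\gamma}$ is differentiable and $\frac15$-strongly convex in $\ell_\infty$. For every $h\in\mathbb R^k$:*

1. *$\psi(w)-\psi(h)\le2\gamma^2$;*
2. *$\|\nabla\psi(h)-h\|_2\le\|w\|_2+\gamma$;*
3. *$\nabla\psi(h)=h$ whenever $\langle w,h\rangle\le\gamma\|h\|_2$.*

Take $\gamma$ of order $\sqrt m\,\epsilon$. The corner then costs $O(m\epsilon^2)$, and a query detects a random corner with probability $e^{-\Omega(m)}$. A player sees at most $C$ gradients per block, so $m$ of order $\ln C$ is roughly enough to hide the valley.

**Theorem 3.2 (Lower bound).** *Let $k,J,C\ge1$ be integers with $k^34^J\le n$, and put $m=\min\{k,16\ln(2CkJ)\}$. For the $\ell_\infty$ norm and the cube $\mathcal K=\{x:\|x\|_\infty\le G/(35\lambda k)\}$,*
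$$\mathfrak R(C)=\Omega\Big(\frac{G^2}{\lambda}\,(d+1)\,J\,\frac km\Big).$$

The proofs are in Appendix B.

## 4 Recovering Curvature with Spare Capacity

In the two lemmas of this section, $G=\lambda=1$. For an admissible $F$ and a center $x\in\mathcal K$, define
$$V(z)=F(z)-F(x)-\langle\nabla F(x),z-x\rangle,\qquad \Lambda_y(z)=\langle\nabla F(y)-\nabla F(x),z-y\rangle .$$
Both functions are $2$-Lipschitz. Strong convexity and $V(y)\ge0$ give
$$\tfrac12\|z-x\|^2\le V(z)\le2\|z-x\|,\qquad \Lambda_y(z)\le V(z)-\tfrac12\|z-y\|^2.\tag{2}$$
Each extra gradient thus supplies an affine lower bound on $V$. A suitable small set of these bounds certifies a definite share of the strong convexity.

Fix an integer $q\ge1$ and put
$$\tau=10\sqrt{1+k/q},\qquad I=\lceil\log_2n\rceil,\qquad M=1+8k\tbinom{k+q}{q}(I+3).$$
Let $U\subset\mathcal K$ be a finite $(1/n)$-net.

**Lemma 4.1 (Curvature certificate).** *For every admissible $F$ and $x\in U$, there is a set $Y\subset U$ with $x\in Y$ and $|Y|\le M$, and a nonnegative $\frac1{32\tau^2}$-strongly convex function $\Psi$ on $\mathcal K$, such that*
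$$\Psi\le\max_{y\in Y}\Lambda_y+4/n .$$

The set $Y$ depends on the unknown loss. We therefore pass to a Bayesian game and choose $Y$ for the posterior mean of the loss. The next lemma shows that if the resulting certificate overstates the true curvature at the comparator, then the feedback carries information about the comparator.

**Lemma 4.2 (Change of measure).** *Let $p,\bar p$ be distributions on a finite set, and let $B,\delta\ge0$ and $N\ge1$. Suppose a function $X$ satisfies*
$$|X|\le4B,\qquad \mathbb E_pX\le\delta-B^2/2,\qquad \mathbb E_pX_+\le\delta+4B/\sqrt N .$$
*Then $\mathbb E_{\bar p}X\le\frac32\delta+(12B+128/\sqrt N)\,\mathrm{KL}(p\|\bar p)$.*

**Theorem 4.3 (Upper bound).** *There is a universal constant $c_0$ with the following property. If an integer $q\ge1$ satisfies*
$$c_0\,k\tbinom{k+q}{q}\ln^5(en)\le\min\{C,\ (d+1)/n\},$$
*then, for every norm and domain,*
$$\mathfrak R(C)=O\Big(\frac{G^2}{\lambda}(d+1)\Big[\Big(1+\frac kq\Big)\ln(en)+k\Big]\Big).$$

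The proofs are in Appendix C.

## 5 Minimax Regret as a Function of Capacity

We combine the two theorems at $d=\lfloor T^{2/3}\rfloor$, with $T$ larger than a universal constant.

**Corollary 5.1 (Capacity and dimension).** *Suppose $(k\ln T)^{60}\le C\le T$, and let $\kappa=1+k/\ln C$. Then*
$$\Omega(\kappa)\ \le\ \frac{\mathfrak R_k(C)}{(G^2/\lambda)\,d\ln T}\ \le\ O(\kappa\ln2\kappa).$$

In this range, the Euclidean rate (1) holds in every norm if and only if $\ln C=\Omega(k)$.

**Corollary 5.2 (Polynomial capacity is necessary and sufficient).** *Take the cube of Theorem 3.2 with $k=\lceil\ln T\rceil$. Then $\mathfrak R(\infty)=\Theta(\frac{G^2}{\lambda}d\ln T)$, and for every $\ln T+1\le C\le T$,*
$$\Omega\Big(\frac{\ln T}{\ln C}\Big)\ \le\ \frac{\mathfrak R(C)}{\mathfrak R(\infty)}\ \le\ O\Big(\frac{\ln T}{\ln C}\,\ln\frac{2\ln T}{\ln C}\Big).$$

The ratio is bounded exactly when $C=T^{\Omega(1)}$. At polylogarithmic capacity it is $\Omega(\ln T/\ln\ln T)$. Appendix D proves both corollaries.

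**Remark 5.3 (Interleaving is not optimal).** Weinberger and Ordentlich (2002) handle a fixed delay by interleaving $d+1$ undelayed learners, which is minimax optimal under full information. On this cube, Theorem 3.2 with no delay and one slot shows that an $n$-round undelayed game has value $\Omega(\frac{G^2}{\lambda}\ln^2T/\ln\ln T)$. So under gradient feedback the interleaving guarantee exceeds $\mathfrak R(\infty)$ by an unbounded factor.

## 6 Discussion and Future Work

In the Euclidean norm, one gradient yields a strongly convex lower model of a loss, so a few gradients per block suffice. In other norms such a model has to be measured, and capacity limits how well this can be done.

Three questions remain. Our bounds differ by the factor $\ln2\kappa$, which comes from the polytope approximation. The upper bound requires delays longer than $\sqrt T$ to pay for exploration. It is also obtained by minimax duality, and we do not know an efficient algorithm that attains it.

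## A Technical Preliminaries

The affinity of two laws is $\mathrm{aff}(P,Q)=\int\sqrt{dP\,dQ}$. It is multiplicative over products, and total variation satisfies $\mathrm{TV}\le\sqrt{1-\mathrm{aff}^2}$.

**Fact A.1.** *Let $P,P_0$ be laws of $(Z_0,\dots,Z_S)$ that agree on $Z_0$. Let $c_s$ be one minus the affinity of their conditional laws of $Z_s$ given $Z_0,\dots,Z_{s-1}$. For $0<\alpha<1$,*
$$\mathrm{TV}(P,P_0)\le\sqrt{2\alpha}+\tfrac1\alpha\,\mathbb E_0\textstyle\sum_sc_s .$$

*Proof.* Write $c_{1:s}=c_1+\dots+c_s$. Let $P'$ use the kernel of $P$ at step $s$ if $c_{1:s}\le\alpha$, and that of $P_0$ otherwise.

Given $Z_0,\dots,Z_s$, the laws of the remaining coordinates under $P'$ and $P_0$ have affinity at least $1-(\alpha-c_{1:s})_+$. This follows by backward induction. If $c_{1:s+1}>\alpha$, all remaining kernels agree. Otherwise the affinity is at least
$$(1-c_{s+1})(1-\alpha+c_{1:s+1})\ge1-\alpha+c_{1:s}.$$
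Hence $\mathrm{TV}(P',P_0)\le\sqrt{2\alpha}$.

The laws $P$ and $P'$ agree on $E=\{c_{1:S}\le\alpha\}$. So every event $A$ satisfies $P(A)\ge P'(A\cap E)\ge P_0(A)-P_0(E^c)-\sqrt{2\alpha}$. Markov's inequality bounds $P_0(E^c)$. ∎

**Fact A.2.** *Let $\xi\in\mathbb R^k$ have independent coordinates with density $\varphi(s)=k\cos^2(\pi ks/2)$ on $[-1/k,1/k]$. Then $\mathbb E\xi=0$, $\|\xi\|_1\le1$, and $1-\mathrm{aff}(\xi,\xi+a)\le2k^2\|a\|_2^2$ for all $a$.*

*Proof.* The first two claims are immediate. The function $\sqrt\varphi$ is absolutely continuous on $\mathbb R$, and its derivative has squared $L^2$ norm $\pi^2k^2/4$. In coordinate $i$, one minus the affinity is therefore $\frac12\|\sqrt\varphi(\cdot-a[i])-\sqrt\varphi\|_{L^2}^2\le\pi^2k^2a[i]^2/8$. These deficits are subadditive over coordinates. ∎

A possibly nondifferentiable $\Psi$ is $\sigma$-strongly convex if, for $s\in[0,1]$,
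$$\Psi(sz+(1-s)z')\le s\Psi(z)+(1-s)\Psi(z')-\tfrac\sigma2s(1-s)\|z-z'\|^2.$$

**Fact A.3.** *If $\Psi$ is $\sigma$-strongly convex and $Z$ takes finitely many values, then $\mathbb E\Psi(Z)\ge\Psi(\mathbb EZ)+\frac\sigma2\mathbb E\|Z-\mathbb EZ\|^2$.*

*Proof.* The mean $\mu=\mathbb EZ$ lies in the relative interior of the convex hull of the support. The restriction of $\Psi$ to this hull has a subgradient $g$ at $\mu$. Taking $z'=\mu$ and $s\downarrow0$ above gives $\Psi(z)\ge\Psi(\mu)+\langle g,z-\mu\rangle+\frac\sigma2\|z-\mu\|^2$. Take expectations. ∎

**Theorem A.4 (Barvinok, 2014, Theorem 1.1).** *Suppose $\tau>1$ satisfies*
$$(\tau-\sqrt{\tau^2-1})^q+(\tau+\sqrt{\tau^2-1})^q\ge6\tbinom{k+q}{q}^{1/2}.$$
*Then every symmetric convex body $A\subset\mathbb R^k$ has a symmetric polytope $P$ with at most $8\binom{k+q}{q}$ vertices and $P\subset A\subset\tau P$.*

Our choice $\tau=10\sqrt{1+k/q}$ qualifies, since $\binom{k+q}{q}\le(e(1+k/q))^q$ and $6\sqrt e<10$.

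## B Hiding Curvature from Tracked Gradients: Proofs

### Proof of Lemma 3.1

Let $\Phi(y,a)=\frac12(\nu(y)+\gamma a)^2+\frac12\gamma^2a^2$ for $a\in[0,1]$. Differentiate along a direction $(\dot y,\dot a)$, and put $s_1=\|\dot y\|_2$ and $s_2=\gamma|\dot a|$. We have $\nu''\ge0$, $|\nu'|\le s_1$ and $\nu\nu''+(\nu')^2=s_1^2$. Therefore
$$\Phi''=(\nu'+\gamma\dot a)^2+(\nu+\gamma a)\nu''+\gamma^2\dot a^2\ \ge\ s_1^2-2s_1s_2+2s_2^2\ \ge\ \tfrac15(s_1+s_2)^2 .$$
The last step is $(2s_1-3s_2)^2\ge0$.

For $h=y+aw$ we have $\|\dot h\|_\infty\le s_1+s_2$. So $\Phi(h-aw,a)$ satisfies the chord inequality jointly in $(h,a)$, with gap $\frac1{10}s(1-s)\|h-h'\|_\infty^2$. Applying this at the minimizing values of $a$ shows that $\psi$ is $\frac15$-strongly convex.

The minimizer $a$ is unique. By Danskin's theorem $\psi$ is differentiable, and
$$\nabla\psi(h)=h-aw+\gamma a\,y/\nu(y),\qquad y=h-aw .$$
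This gives item 2. The derivative of the objective in $a$ at $a=0$ is $\gamma\nu(h)-\langle w,h\rangle$. Under the hypothesis of item 3 it is nonnegative, so $a=0$ and $\nabla\psi(h)=h$. Finally, $\psi\ge\gamma^2/2$ everywhere, and taking $a=1$ gives $\psi(w)\le5\gamma^2/2$. This is item 1. ∎

### Proof of Theorem 3.2

By rescaling, assume $G=7$, $\lambda=1/5$ and $\mathcal K=[-1/k,1/k]^k$. We construct a random loss sequence, drawn before play.

**The instance.** For $j=0,\dots,J-1$, put
$$L_j=k^24^j,\qquad \beta_j=\frac1{100\sqrt{L_j}},\qquad \epsilon_j=\frac{\beta_j}{20m},\qquad \gamma_j=2\sqrt m\,\epsilon_j .$$
The game runs through *phases* $(j,i)$, with $i\in[k]$, in lexicographic order. Phase $(j,i)$ has $L_j$ blocks. The phases use at most $k^34^J\le n$ blocks.

Draw independent uniform signs $v_{ji}$, and define the comparator
$$u=\sum_{j,i}\epsilon_jv_{ji}e_i\in\mathcal K.$$
Let $\theta_{ji}\in\mathcal K$ be the part of this sum over phases before $(j,i)$, and let $w_{ji}=u-\theta_{ji}$. Then $\|w_{ji}\|_\infty\le2\epsilon_j\le\gamma_j$.

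Given these signs, each block $b$ of phase $(j,i)$ independently draws a sign $\zeta_b$ with mean $\beta_jv_{ji}$. Each round $t$ of the block draws an independent $\xi_t$ as in Fact A.2 and has loss
$$f_t(x)=-\zeta_b\,x[i]+\langle\xi_t,x\rangle+\psi_{w_{ji},\gamma_j}(h)+\tfrac m2\,h[i]^2,\qquad h=x-\theta_{ji}.$$
Rounds after the last phase have loss $\frac12\|x-u\|_2^2$. That loss is admissible and contributes nonnegative regret against $u$.

By Lemma 3.1 and $m\le k$, the losses in the phases are $\frac15$-strongly convex and satisfy
$$\|\nabla\psi_{w_{ji},\gamma_j}(h)-h\|_2\le4\sqrt k\,\epsilon_j.\tag{3}$$
Since $\|h\|_\infty\le2/k$, we get $\|\nabla f_t\|_1\le1+1+(2+4k\epsilon_j)+2\le7$. All losses are admissible.

**The valleys stay hidden.** Let $Z_0$ consist of all signs $v,\zeta$ and the player's random seed. For a round $s$ in a phase, let $Z_s$ be its gradient if the player receives it before round $T$, and $\perp$ otherwise.

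The point $x_s$ and the event that $s$ is observed are functions of the seed and $Z_1,\dots,Z_{s-1}$. Indeed, all tracking decisions up to round $s+d$ use feedback only from rounds before $s$. Moreover, all observed rounds of a block lie in $\mathcal S$ together during the block's last round. So at most $C$ rounds per block are observed.

Let $P$ be the law of $(Z_s)$. Let $P_0$ be the law obtained when the term $\nabla\psi(h)$ in every reported gradient is replaced by $h$. We claim that
$$\mathrm{TV}(P,P_0)\le0.01.\tag{4}$$

Call a round $s$ of phase $(j,i)$ a *hit* if it is observed and $h=x_s-\theta_{ji}$ satisfies $\langle w_{ji},h\rangle>\gamma_j\|h\|_2$. By Lemma 3.1, the two kernels differ only at hits. If $m=k$, then $\gamma_j\ge\|w_{ji}\|_2$, so there are no hits and $P=P_0$.

Now suppose $m=16\ln(2CkJ)$, so that $m\ge11$. The current phase contributes at most $\epsilon_j\|h\|_2$ to $\langle w_{ji},h\rangle$. A hit therefore requires the later phases to contribute more than $\sqrt m\,\epsilon_j\|h\|_2$.

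Under $P_0$, the signs of later phases are independent of $h$ and of the event that $s$ is observed. Their contribution is a Rademacher sum whose squared coefficients total at most $\frac43\epsilon_j^2\|h\|_2^2$. By Hoeffding's inequality, an observed round is a hit with conditional probability at most $e^{-3m/8}=(2CkJ)^{-6}$.

By (3) and Fact A.2, a hit has $c_s\le32k^3\epsilon_j^2$. Using $L_j\epsilon_j^2=(2000m)^{-2}$,
$$\mathbb E_0\sum_sc_s\le\sum_{j<J}CkL_j\cdot32k^3\epsilon_j^2\cdot(2CkJ)^{-6}\le\frac{32}{64\,(2000m)^2}\le10^{-8}.$$
Fact A.1 with $\alpha=10^{-5}$ gives (4).

**Regret in one round.** Fix a round $t$ in block $b$ of phase $(j,i)$, and drop the phase subscripts. Put $z=v\,(x_t-\theta)[i]$.

The prediction $x_t$ uses feedback only from earlier blocks. Given all the signs $v_{j'i'}$, it is thus independent of $(\zeta_b,\xi_t)$. We also have $\mathbb E[v\,w[i]]=\epsilon$ and $|w[i]|\le2\epsilon$. With item 1 of Lemma 3.1, these facts give
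$$\mathbb E[f_t(x_t)-f_t(u)]\ \ge\ \beta\epsilon-8m\epsilon^2-2m\epsilon^2+\mathbb E\big[\tfrac m2z^2-\beta z\big]=\frac{\beta^2}{40m}+\mathbb E\big[\tfrac m2z^2-\beta z\big].$$

Let $\chi$ be $2m(x_t-\theta)[i]/\beta$ clipped to $[-1,1]$. Then
$$\tfrac m2z^2-\beta z\ge-\frac{\beta^2}{2m}\,v\chi.$$
For $z\ge\beta/(2m)$, the right side is the minimum of the left side. For smaller $z$, the right side is at most $-\beta z$.

Under $P_0$, the variable $\chi$ is a function of the $L_j$ block signs of this phase and of variables jointly independent of those signs and $v$. Signs with means $\beta$ and $-\beta$ have affinity $\sqrt{1-\beta^2}$. Hence
$$\mathbb E_0[v\chi]\le\sqrt{1-(1-\beta^2)^{L_j}}\le\beta\sqrt{L_j}=0.01.$$
By (4), $\mathbb E[v\chi]\le0.03$. The expected regret of round $t$ is therefore at least $(0.025-0.015)\beta^2/m$.

**Summing.** Each phase contributes at least $(d+1)L_j\beta_j^2/(100m)=10^{-6}(d+1)/m$, and there are $Jk$ phases. Some realization of the losses and comparator attains at least this average. ∎

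## C Recovering Curvature with Spare Capacity: Proofs

Throughout this appendix, $G=\lambda=1$ and $\varepsilon=1/n$.

### Proof of Lemma 4.1

**Using the whole net.** The function $\omega(z)=V((z+x)/2)$ is nonnegative and $\frac14$-strongly convex. Choose $y\in U$ within $\varepsilon$ of $(z+x)/2$. Then $\|(z-y)-(y-x)\|\le2\varepsilon$, so
$$\Lambda_y(z)\ge\langle\nabla V(y),y-x\rangle-4\varepsilon\ge V(y)-4\varepsilon\ge\omega(z)-6\varepsilon.\tag{5}$$

**Selecting few points.** Consider the $I+3$ levels $\ell\in\{4,2,1,\dots,2^{-I}\}$ and the sets
$$S_\ell=\{z\in\mathcal K:\ \Lambda_y(z)\le\ell\text{ for all }y\in U\}.$$
Since $\Lambda_y(x)\le0$ for all $y$, each $S_\ell$ is a convex body containing $x$. By (5), $\omega\le\ell+6\varepsilon$ on $S_\ell$.

Apply Theorem A.4 to the polar of $S_\ell-S_\ell$. This gives at most $8\binom{k+q}{q}$ vectors $a$ with two properties:

- each satisfies $\langle a,z-x\rangle\le1$ for all $z\in S_\ell$;
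- if $\langle a,h\rangle\le1$ for all of them, then $h\in\tau(S_\ell-S_\ell)$.

Fix one such $a$. The convex set $\{z\in\mathcal K:\langle a,z-x\rangle>1\}$ and the finitely many sets $\{\Lambda_y\le\ell\}$, $y\in U$, have empty intersection. By Helly's theorem, at most $k+1$ of them already do. The first set must be among these, because all the others contain $x$. So at most $k$ of the constraints $\Lambda_y(z)\le\ell$ imply $\langle a,z-x\rangle\le1$ on $\mathcal K$.

Let $Y$ consist of $x$ and these points $y$, over all $a$ and $\ell$. Then $|Y|\le M$. Write $\Lambda=\max_{y\in Y}\Lambda_y$. For every level $\ell$ and every $z\in\mathcal K$,
$$\Lambda(z)\le\ell\quad\Longrightarrow\quad(z-x)/\tau\in S_\ell-S_\ell.\tag{6}$$

**The strongly convex minorant.** Define
$$\Psi(z)=\tfrac14\min\big\{\omega(z')+\omega(z''):\ z',z''\in\mathcal K,\ z'-z''=(z-x)/\tau\big\}.$$
The constraint is feasible because $\tau\ge1$. Take convex combinations of optimal pairs and use $\|h'\|^2+\|h''\|^2\ge\frac12\|h'-h''\|^2$. This shows that $\Psi$ is strongly convex with parameter $\frac14\cdot\frac14\cdot\frac1{2\tau^2}=\frac1{32\tau^2}$.

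We have $0\le\Lambda(z)\le4$, since $\Lambda_x=0$. The smallest level $\ell\ge\Lambda(z)$ satisfies $\ell\le2\Lambda(z)+\varepsilon$. By (6), $\Psi(z)\le\frac12(\ell+6\varepsilon)\le\Lambda(z)+4\varepsilon$. ∎

### Proof of Lemma 4.2

Let $H=\|\sqrt{\bar p}-\sqrt p\|_2$, so that $H^2\le\mathrm{KL}(p\|\bar p)$. The identity $\bar p-p=2\sqrt p(\sqrt{\bar p}-\sqrt p)+(\sqrt{\bar p}-\sqrt p)^2$ and Cauchy–Schwarz give
$$\mathbb E_{\bar p}X\le\mathbb E_pX+2H\sqrt{\mathbb E_pX^2}+4BH^2 .$$
Put $s=\delta-\mathbb E_pX\ge B^2/2$. Then
$$\mathbb E_pX^2\le4B\,(2\mathbb E_pX_+-\mathbb E_pX)\le4B(\delta+s)+32B^2/\sqrt N .$$
By subadditivity of the square root and AM–GM,
$$2H\sqrt{\mathbb E_pX^2}\le\frac{\delta+s}2+8BH^2+\frac{B^2}4+\frac{128H^2}{\sqrt N}.$$
Substitute this bound and use $B^2/4\le s/2$. ∎

### Proof of Theorem 4.3

Put $N=(I+1)^4$. For a suitable $c_0$, the hypothesis gives $2MN\le\min\{C,(d+1)/n\}$.

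**Step 1: A game without delay.** We run one learner on the odd blocks and another on the even blocks. Each has some number $n'\le n$ of blocks, called *stages*. Let $F_j$ be the average loss of stage $j$, which is admissible.

In stage $j$, the learner chooses $x_j\in U$ and $Y_j\subset U$, with $x_j\in Y_j$ and $|Y_j|\le M$. A uniformly random injection assigns $N$ rounds of the block to each $y\in Y_j$. In those rounds the player predicts $y$ and tracks the round. In all other rounds it predicts $x_j$ without tracking.

The feedback of a block arrives before the next block ends. It is thus available for the same learner's next stage, and at most $2MN\le C$ rounds are ever tracked together. The tracked rounds and the leftover rounds add at most $2MNn+2d=O(d+1)$ to the regret. It therefore suffices to find a learner such that, for all losses and all $u\in\mathcal K$,
$$\mathbb E\sum_{j\le n'}\big(F_j(x_j)-F_j(u)\big)=O(\tau^2\ln(en)+k).\tag{7}$$

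To make the observations finite, fix a polytope that contains the dual unit ball and lies in twice that ball. Independently replace each received gradient by a random vertex with the same mean. Let $O_j$ be the list of rounded gradients of stage $j$, and let $\hat g_{j,y}$ be the average of those taken at $y$. Given the losses and the past,
$$\mathbb E\hat g_{j,y}=\nabla F_j(y),\qquad\|\hat g_{j,y}\|_\star\le2,\qquad\operatorname{Var}\langle\hat g_{j,y},h\rangle\le4\|h\|^2/N.\tag{8}$$
The variance bound holds because samples drawn without replacement have nonpositive covariance.

**Step 2: Passing to a prior.** There are finitely many deterministic rules mapping past observations to $(x_j,Y_j)$. Each choice of losses and comparator gives a vector of expected regrets indexed by these rules.

Suppose every finitely supported prior on losses and comparators has a rule with average regret at most $R$. Then the convex hull of these vectors misses the open orthant in which all coordinates exceed $R$. A separating hyperplane gives a mixture of rules with regret at most $R$ on every instance. So it suffices to prove (7) on average over a finitely supported prior.

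Let $\mathcal F_j=\sigma(O_1,\dots,O_{j-1})$, $\mu_j=\mathbb E[u\mid\mathcal F_j]$ and $\Delta_j=\mu_{j+1}-\mu_j$. Choose $x_j\in U$ within $\varepsilon$ of $\mu_j$. Apply Lemma 4.1 to the admissible function $\bar F_j=\mathbb E[F_j\mid\mathcal F_j]$ with center $x_j$. This gives $Y_j$ and $\Psi_j$.

Write $\bar\Lambda_j=\max_{y\in Y_j}\Lambda_y$ for the maximum computed from $\bar F_j$. Write $V_j$ for the function $V$ computed from the true $F_j$ with center $x_j$.

By (8), and since $\hat g_{j,x_j}$ is $\mathcal F_{j+1}$-measurable,
$$\mathbb E\langle\nabla F_j(x_j),\mu_j-u\rangle=\mathbb E\langle\hat g_{j,x_j},\mu_j-u\rangle=-\mathbb E\langle\hat g_{j,x_j},\Delta_j\rangle .$$
It follows that
$$\mathbb E[F_j(x_j)-F_j(u)]\le\varepsilon+2\,\mathbb E\|\Delta_j\|-\mathbb EV_j(u).\tag{9}$$

The function $\Psi_j$ is nonnegative and $\mathcal F_j$-measurable. Applying Fact A.3 along the martingale $\mu_j,\dots,\mu_{n'+1},u$ gives $\mathbb E\Psi_j(u)\ge\frac1{64\tau^2}\sum_{s=j}^{n'}\mathbb E\|\Delta_s\|^2$. Summing over $j$,
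$$\sum_j\mathbb E\bar\Lambda_j(u)\ge\frac1{64\tau^2}\sum_jj\,\mathbb E\|\Delta_j\|^2-4.\tag{10}$$
It remains to compare $\bar\Lambda_j(u)$ with $V_j(u)$.

**Step 3: Comparison at one point.** For $i=0,\dots,I$, fix a $4^{-i}$-net of $\mathcal K$ with at most $(1+4^{i+1})^k$ points. Let $u_i$ be its nearest point to $u$. The entropy of $u_i$ is at most $2k(i+1)$.

Condition on $\mathcal F_j$, and fix a possible value $z$ of $u_i$. Let $\bar p$ be the law of $O_j$, and let $p_{i,z}$ be its law given $u_i=z$. Let $y\in Y_j$ attain the maximum in $\bar\Lambda_j(z)$, and put
$$B=\|z-y\|,\qquad X=\langle\hat g_{j,y}-\hat g_{j,x_j},z-y\rangle,\qquad\delta=\mathbb E[V_j(z)\mid\mathcal F_j,u_i=z].$$
Then $|X|\le4B$ and $\mathbb E_{\bar p}X=\bar\Lambda_j(z)$.

Given the losses and $u$, (2) and (8) show that the mean of $X$ is at most $V_j(z)-B^2/2$. By (8), its mean absolute deviation is at most $4B/\sqrt N$. Since $V_j\ge0$, the hypotheses of Lemma 4.2 hold for $p=p_{i,z}$.

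Also $\bar\Lambda_j(z)\ge0$, so (2) applied to $\bar F_j$ gives $B\le2\sqrt{\|z-x_j\|}$. We conclude that
$$\bar\Lambda_j(z)\le\tfrac32\,\mathbb E[V_j(z)\mid\mathcal F_j,u_i=z]+\Big(24\sqrt{\|z-x_j\|}+\frac{128}{\sqrt N}\Big)\mathrm{KL}(p_{i,z}\|\bar p).\tag{11}$$

**Step 4: Summing over resolutions.** Let $\rho=\|u-x_j\|$, and define the events
$$E_i=\{2\cdot2^{-i}\le\|u_i-x_j\|\le7\cdot2^{-i}\}.$$
On $E_i$ we have $2^{-i}\le\rho\le8\cdot2^{-i}$, so at most four of these events occur together. On $E_i$ we also have $\|u-u_i\|\le4^{-i}\le\rho^2\le2V_j(u)$. The Lipschitz bounds then give
$$V_j(u_i)\le5V_j(u),\qquad\bar\Lambda_j(u)\le\bar\Lambda_j(u_i)+4V_j(u).$$

The event $E_i$ occurs whenever $3\cdot2^{-i}\le\rho<6\cdot2^{-i}$. If none of the events occurs, then $\rho<3\cdot2^{-I}$, and (2) gives $\bar\Lambda_j(u)\le6\varepsilon$. In every case,
$$\bar\Lambda_j(u)\le6\varepsilon+4V_j(u)+\sum_i\mathbf 1_{E_i}\bar\Lambda_j(u_i).$$

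The event $E_i$ is determined by $\mathcal F_j$ and $u_i$, so we may average (11) over it. With $\mathrm{MI}$ denoting mutual information, and $4+\frac32\cdot5\cdot4=34$,
$$\mathbb E\bar\Lambda_j(u)\le6\varepsilon+34\,\mathbb EV_j(u)+128\sum_{i=0}^I\big(2^{-i/2}+N^{-1/2}\big)\,\mathrm{MI}(u_i;O_j\mid\mathcal F_j).$$
The chain rule gives $\sum_j\mathrm{MI}(u_i;O_j\mid\mathcal F_j)\le2k(i+1)$. Since $N^{-1/2}=(I+1)^{-2}$,
$$\sum_j\mathbb E\bar\Lambda_j(u)\le34\sum_j\mathbb EV_j(u)+O(k).\tag{12}$$

Combining (9), (10) and (12), the left side of (7) is at most
$$O(k)+\sum_j\mathbb E\Big[2\|\Delta_j\|-\frac{j\,\|\Delta_j\|^2}{2176\,\tau^2}\Big]\le O(k)+2176\,\tau^2\sum_{j\le n}\frac1j .$$
This proves (7) and the theorem. ∎

## D Minimax Regret as a Function of Capacity: Proofs

For $d=\lfloor T^{2/3}\rfloor$ and large $T$, we have $T^{1/3}/2\le n\le T^{1/3}\le(d+1)/n$.

### Proof of Corollary 5.1

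For the lower bound, take $J=\lfloor\log_4(n/k^3)\rfloor$. Since $k\le T^{1/60}$, we have $J=\Theta(\ln T)$. Since $2kJ\le C$, the parameter of Theorem 3.2 satisfies $m\le\min\{k,32\ln C\}$. Hence $k/m=\Omega(\kappa)$.

For the upper bound, take $q=\lfloor\ln C/(60\ln2\kappa)\rfloor$. This is at least $1$, because $2\kappa\le k\ln T$. Thus $1+k/q\le120\,\kappa\ln2\kappa$, and
$$\ln\tbinom{k+q}{q}\le q\ln\big(e(1+k/q)\big)\le10\,q\ln2\kappa\le\tfrac16\ln C .$$
For large $T$ we also have $c_0k\ln^5(en)\le(k\ln T)^{10}\le C^{1/6}$. Since $C^{1/3}\le\min\{C,(d+1)/n\}$, Theorem 4.3 applies. Its additive term satisfies $k\le\kappa\ln C\le\kappa\ln T$. ∎

### Proof of Corollary 5.2

Corollary 5.1 with $C=T$ gives $\mathfrak R(\infty)=O(\frac{G^2}{\lambda}d\ln T)$.

For $\ln T+1\le C\le T$, apply Theorem 3.2 with $J$ as above. Then $m=O(\ln C)$, so
$$\mathfrak R(C)=\Omega\Big(\frac{G^2}{\lambda}\,d\,\frac{\ln^2T}{\ln C}\Big).$$
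At $C=T$ this determines the order of $\mathfrak R(\infty)$. For general $C$ it gives the lower bound on the ratio.

If $C\ge(k\ln T)^{60}$, the upper bound on the ratio follows from Corollary 5.1. Otherwise $\ln C=\Theta(\ln\ln T)$, and the claimed bound has order $\ln T$. By John's theorem there is a Euclidean norm in which the losses are $G$-Lipschitz and $(\lambda/k)$-strongly convex. The bound (1) of Ryabchenko et al. (2026) then makes the ratio $O(k)=O(\ln T)$. ∎
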